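# A Short Proof of the Minimax Regret Bounds for Adaptive Data Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

Zang et al. (2025) train a model on $K$ data sources by alternating bandit-style data collection with online gradient descent (OGD) on the stored samples. Their main theorem bounds the minimax regret after $T$ rounds by $O(T^{1/2}(K\ln T)^{1/2})$ for upper-confidence-bound (UCB) selection and by $O(T^{2/3}(K\ln T)^{1/3})$ for $\epsilon$-greedy selection. Its proof uses three premises about the stored samples that are not derived from its hypotheses. We show that, given these premises, both bounds follow in a few lines with no concentration inequality. We also give a self-contained proof that uses none of the premises and covers Lipschitz, weakly convex sample losses in finite dimension. It rests on one lemma, a uniform Hoeffding bound proved by halving a cube. Some extra hypothesis is unavoidable: a two-dimensional example satisfies the printed hypotheses and has linear regret.

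## 1. Introduction

When labels are expensive, a learner keeps the samples it has paid for and uses them many times. Consider a diagnostic model shared by several hospitals and judged by the hospital where it performs worst. The learner can use its labeled records to estimate which hospital that is, request more labels there, and train on that hospital's records.

The algorithms Eps-OGD and UCB-OGD of Zang et al. (2025) work this way. The difficulty in analyzing them is that the model depends on the samples used to evaluate it, so the empirical losses and gradients are biased.

In this paper, we avoid tracking that dependence. We show that the UCB confidence radius is valid for all parameters and all sample sizes at once, up to an error of small expectation. The usual UCB, $\epsilon$-greedy and OGD calculations then apply directly to the true losses.

### 1.1. Related Work

**Adaptive Sampling for Minimax Learning.** The only earlier argument we know for the theorem is that of Zang et al. (2025). It splits the regret into three parts using a conditional empirical loss. It controls one part through a martingale lemma and a bandit gap lemma, and quotes a generalization bound for another. We use the two-part split in true losses that appears in Zang et al. (2026), who study a different algorithm that does not reuse data.

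Our outline, a uniform deviation bound followed by OGD, comes from Abernethy et al. (2022). Their population guarantee uses a fixed comparison set and fresh gradient samples. Shekhar et al. (2021) analyze optimistic selection with a radius built from a uniform deviation bound. Here the radius is prescribed and contains no complexity term. The bandit and OGD calculations are standard (Auer et al., 2002; Zinkevich, 2003).

**Uniform Concentration.** Our halving argument is a form of chaining (Dudley, 1967), and we follow it by peeling, as in Garivier & Moulines (2011). Talagrand (1994) obtains Hoeffding's exponent with a polynomial prefactor for much more general classes. We need a constant prefactor, which Lipschitz classes allow.

**Generalization of Gradient Methods.** Davis & Drusvyatskiy (2018) study the convergence of empirical subgradients under weak convexity. Uniform convergence of subgradients can fail even for convex losses (Tian & Royset, 2025), so we work with a difference quotient. Our counterexample combines accumulating pieces with sample-dependent slopes, as in Tian & Royset, with the known device of storing samples in the iterate (Schliserman et al., 2024; Vansover-Hager et al., 2025).

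### 1.2. Contributions

- We prove both regret bounds from one elementary lemma, for the unmodified algorithms and every exploration constant $\alpha\ge 1/2$. This proof assumes a regular sample loss and imports no generalization bound.
- Under the premises of the original argument, we recover its full conclusion without its concentration and bandit gap lemmas.
- We show that the theorem is false under its printed hypotheses alone.

## 2. Problem Statement

**Notations.** Source $k\in\{1,\dots,K\}$ has distribution $\mathcal D_k$ and expected loss $\mu_k(\theta):=\mathbb E_{X\sim\mathcal D_k}\,\ell(\theta,X)$, where $\theta$ lies in a convex set $\Theta$. We write $\hat\mu_k(\theta;\mathcal S)$ for the average loss over the samples of $\mathcal S$ from source $k$. If there are none, it takes an arbitrary value in the range $[0,C]$ of the loss.

**Optimization Objective.** The goal is to minimize $F(\theta):=\max_k\mu_k(\theta)$. Fix a minimizer $\theta^\star$.

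**Algorithm Framework.** Start from $\theta_1$ and $\mathcal X_0=\varnothing$. Round $t$ has three steps.

1. Select a source $k_t$ using $\theta_t$ and $\mathcal X_{t-1}$.
2. Add $M$ new samples from that source to $\mathcal X_{t-1}$, giving $\mathcal X_t$.
3. Draw a batch $\mathcal S_t$ uniformly from all stored samples of source $k_t$, and set
$$
g_t:=\nabla\hat\mu_{k_t}(\theta_t;\mathcal S_t),\qquad \theta_{t+1}:=\theta_t-\eta_tg_t,\qquad \eta_t:=\frac1{2L\sqrt t}.
$$

**Performance Metric.** Let $\mathcal A_t:=\{(k_s,\theta_s):s\le t\}$ be the trajectory up to round $t$.

**Definition 2.1** (Minimax Regret). $R(\mathcal A_T):=\sum_{t=1}^T\big(F(\theta_t)-F(\theta^\star)\big)$.

The hypotheses of Zang et al. (2025, Theorem 3.1) are as follows.

**Assumption 2.2** (Printed Hypotheses). The loss takes values in $[0,C]$, and its gradient has variance at most $\sigma^2$. Each $\mu_k$ is convex and $L$-Lipschitz. Each source supplies i.i.d. samples $X_{k,1},X_{k,2},\dots$, which are collected in order. The iterates stay in a bounded set.

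Let $\Theta_0$ be the convex hull of that bounded set and $\theta^\star$, and let $D$ be its diameter. Assumption 2.2 alone does not suffice (Proposition 3.3), but adding either of the next two assumptions does.

**Assumption 2.3** (Regular Loss). $\Theta_0\subset\mathbb R^d$, and there are constants $G,\rho$ such that, for all $X$ and all $\theta,\theta'\in\Theta_0$, the function $\ell(\cdot,X)$ is $G$-Lipschitz on $\Theta_0$, $\|\nabla\ell(\theta,X)\|\le G$, and
$$
\ell(\theta',X)\ge\ell(\theta,X)+\langle\nabla\ell(\theta,X),\theta'-\theta\rangle-\rho\|\theta'-\theta\|^2. \tag{1}
$$

Inequality (1) is weak convexity. It holds for convex losses, with $\nabla\ell$ a subgradient, and for nonconvex losses with uniformly Lipschitz gradients. If (1) and $\ell\in[0,C]$ hold within distance $1$ of $\Theta_0$, a unit step along the gradient shows that one can take $G=C+\rho$.

**Assumption 2.4** (Original Premises). The functions $\tilde\mu_{t,k}(\theta):=\mathbb E[\hat\mu_k(\theta;\mathcal X_t)\mid\mathcal A_t]$ satisfy:

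- (i) $\tilde\mu_{t,k_t}\le\mu_{k_t}$.
- (ii) $\tilde\mu_{t,k_t}$ is convex with subgradient $\mathbb E[g_t\mid\mathcal A_t]$ at $\theta_t$, and $\mathbb E\|g_t\|^2\le G^2$ for a constant $G$.
- (iii) $\mathbb E\sum_{t\le T}\big(F(\theta_t)-\max_k\tilde\mu_{t,k}(\theta_t)\big)=O(\sqrt T)$.

Zang et al. (2025) use (i) in their Equations (10) and (14), use (ii) in their Appendix A.1, and quote (iii) as their Equation (21).

## 3. Algorithms and Main Results

Fix $\alpha\ge1/2$. The two algorithms differ only in how they choose $k_t$.

**Decaying $\epsilon$-Greedy Selection (Eps-OGD).** Let $\epsilon_1:=1$ and, for $t>1$,
$$
\epsilon_t:=\min\Big\{1,\ \tfrac12\Big(\tfrac{\alpha K\ln t}{2M(t-1)}\Big)^{1/3}\Big\}.
$$
With probability $\epsilon_t$, the round explores a uniformly random source. Otherwise $k_t$ maximizes $\hat\mu_k(\theta_t;\mathcal X_{t-1})$.

**Upper-Confidence-Bound Selection (UCB-OGD).** Let $r_{t,k}:=C\sqrt{\alpha\ln t/(2N)}$, where $N$ counts the samples of source $k$ in $\mathcal X_{t-1}$. Then $k_t$ maximizes $\hat\mu_k(\theta_t;\mathcal X_{t-1})+r_{t,k}$. An unsampled source has infinite radius, so the first $K$ rounds visit each source once.

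**Theorem 3.1** (Minimax Regret). *Let Assumption 2.2 hold, together with either Assumption 2.3 or Assumption 2.4. Then for every $\alpha\ge1/2$, as $T\to\infty$,*
$$
\begin{aligned}
\mathbb E[R(\text{Eps-OGD}_T)]&=O\big(T^{2/3}(K\ln T)^{1/3}\big),\\
\mathbb E[R(\text{UCB-OGD}_T)]&=O\big(T^{1/2}(K\ln T)^{1/2}\big).
\end{aligned}
$$
*The implied constants depend only on $\alpha$, $M$ and the constants in the assumptions, and not on $K$.*

*Remark* 3.2. The proof gives these bounds for all $K$ and all $T\ge3$, with one exception. For UCB-OGD under Assumption 2.3 with $\alpha<1$, there is a lower-order term $O(K^{3/2-\alpha}\sqrt T)$, which is absorbed once $\ln T\ge K^{2-2\alpha}$. Under Assumption 2.3 the constants depend on $d$, which plays the role of the model complexity in Equation (21) of Zang et al. (2025).

**Proposition 3.3** (Linear Regret). *There is an instance with $K=1$ and $\Theta\subset\mathbb R^2$ that satisfies Assumption 2.2 and on which both algorithms have $\liminf_T\mathbb E[R(\mathcal A_T)]/T\ge1/32$.*

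The example is given in Appendix A and plays no part in the proof of Theorem 3.1.

## 4. Proof of Main Results (Theorem 3.1)

We use three textbook inequalities.

- *Hoeffding's lemma:* if $Z\in[0,1]$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2/8}$ for all real $\lambda$.
- *Doob's inequality:* a nonnegative submartingale satisfies $\Pr[\max_{i\le n}W_i\ge w]\le\mathbb EW_n/w$.
- *Chernoff's bound:* a sum of independent indicators with mean at least $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.

Let $T\ge3$. We may assume $K\ln T\le T$, since otherwise $R(\mathcal A_T)\le CT$ gives both bounds. Then $K\le\sqrt{KT\ln T}\le T^{2/3}(K\ln T)^{1/3}$.

**Elementary Sums.** Let $n_t$ count the rounds $s\le t$ with $k_s=k_t$, and let $T_k$ count all rounds that select $k$. By Cauchy–Schwarz,
$$
\sum_{t\le T}n_t^{-1/2}\le\sum_k2\sqrt{T_k}\le2\sqrt{KT}. \tag{2}
$$
Under UCB with $t>K$, the selected source already has $M(n_t-1)\ge n_t/2$ samples. Hence (2) and the definition of $\epsilon_t$ give
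$$
\sum_{K<t\le T}r_{t,k_t}=O(\sqrt{KT\ln T}),\qquad \sum_{t\le T}\epsilon_t=O\big(T^{2/3}(K\ln T)^{1/3}\big). \tag{3}
$$
The update satisfies $2\eta_t\langle g_t,\theta_t-\theta^\star\rangle=\|\theta_t-\theta^\star\|^2-\|\theta_{t+1}-\theta^\star\|^2+\eta_t^2\|g_t\|^2$. Dividing by $2\eta_t$ and summing by parts gives
$$
\mathbb E\sum_{t\le T}\langle g_t,\theta_t-\theta^\star\rangle\le\frac{D^2}{2\eta_T}+\frac{G^2}2\sum_{t\le T}\eta_t=O(\sqrt T). \tag{4}
$$

These sums are all that the original premises require.

**Proof of Theorem 3.1 under Assumption 2.4.** Put $\hat\Delta_t:=\max_k\hat\mu_k(\theta_t;\mathcal X_t)-\hat\mu_{k_t}(\theta_t;\mathcal X_t)$. Jensen's inequality, followed by (ii) and (i), gives
$$
\max_k\tilde\mu_{t,k}(\theta_t)\le\tilde\mu_{t,k_t}(\theta_t)+\mathbb E[\hat\Delta_t\mid\mathcal A_t]\le F(\theta^\star)+\mathbb E\big[\langle g_t,\theta_t-\theta^\star\rangle+\hat\Delta_t\mid\mathcal A_t\big].
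$$
So $\mathbb E[R(\mathcal A_T)]\le O(\sqrt T)+\sum_t\mathbb E\hat\Delta_t$ by (iii) and (4). The samples added in round $t$ change only $\hat\mu_{k_t}$, and by at most $C/n_t$. Therefore $\hat\Delta_t\le C/n_t$ in a greedy round, and $\hat\Delta_t\le C/n_t+r_{t,k_t}$ in a UCB round with $t>K$. In every other round, $\hat\Delta_t\le C$. Now apply (2) and (3). $\square$

In that argument, as in the original one, the premises carry all the statistical difficulty. From here on we discard them and work under Assumption 2.3.

**Uniform Concentration.** A union bound over a fine net would multiply the failure probability $t^{-\alpha}$ of the UCB radius by the size of the net, which is too costly. The next lemma loses only a constant.

**Lemma 4.1** (Uniform Confidence Radius). *Let $f(\theta,X)$ take values in an interval of length $B$ and be $\Lambda$-Lipschitz in $\theta\in\Theta_0$. Put $A:=(4\lceil\Lambda D\sqrt d/B\rceil)^d$. For every $u\ge0$ there is a random variable $\xi\ge0$ with $\mathbb E\xi\le60AKe^{-u}$ such that, for all $k$, all $n\ge1$ and all $\theta\in\Theta_0$,*
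$$
\Big|\frac1n\sum_{i\le n}f(\theta,X_{k,i})-\mathbb E_{X\sim\mathcal D_k}f(\theta,X)\Big|\le B\Big(\sqrt{\frac u{2n}}+\xi\Big).
$$

*Proof.* Rescale so that $f\in[0,1]$ and $B=1$. It suffices to treat one source and add the $K$ resulting variables. Write $S_n^f(\theta):=\sum_{i\le n}\big(f(\theta,X_i)-\mathbb Ef(\theta,X)\big)$.

*Halving.* Let $P$ be a finite subset of a cube of side $s$. We claim that every $[0,1]$-valued $f$ that is $(1/s)$-Lipschitz on $P$ in the sup norm satisfies
$$
\mathbb E\max_{\theta\in P}e^{\lambda S_n^f(\theta)}\le4^d\,e^{n\lambda^2/8}\qquad(\lambda\in\mathbb R). \tag{5}
$$
Induct on the number of times the side must be halved to separate the points of $P$. For a single point, (5) follows from Hoeffding's lemma.

Otherwise, cut the cube into $2^d$ cubes of side $s/2$, and let $Q\neq\varnothing$ be the part of $P$ in one of them. On $Q$, write
$$
f=\frac{b+h}2,\qquad b(X):=\min\Big\{1,\ 2\min_{\theta\in Q}f(\theta,X)\Big\},\qquad h:=2f-b.
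$$
Since $f(\cdot,X)$ varies by at most $1/2$ on $Q$, both $b$ and $h$ take values in $[0,1]$. The function $b$ does not depend on $\theta$, so Hoeffding's lemma applies to it. The function $h$ is $(2/s)$-Lipschitz, so the induction hypothesis applies to it. By Cauchy–Schwarz,
$$
\mathbb E\max_Qe^{\lambda S_n^f}\le\big(\mathbb Ee^{\lambda S_n^b}\big)^{1/2}\Big(\mathbb E\max_Qe^{\lambda S_n^h}\Big)^{1/2}\le2^de^{n\lambda^2/8}.
$$
Summing over the $2^d$ cubes proves (5).

Cover $\Theta_0$ by $A/4^d$ cubes of side $1/(\Lambda\sqrt d)$, and let finite sets increase to a dense subset. Using both signs of $\lambda$, we find that $Y_n:=\sup_{\Theta_0}|S_n^f|$ satisfies $\mathbb Ee^{\lambda Y_n}\le2Ae^{n\lambda^2/8}$.

*Peeling.* As a supremum of martingales, $Y_n$ is a submartingale. Doob's inequality for $e^{\lambda Y_n}$ with $\lambda=4y/m$ gives $\Pr[\max_{n\le m}Y_n\ge y]\le2Ae^{-2y^2/m}$. Integrating this tail,
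$$
\mathbb E\Big(\max_{n\le m}Y_n-y\Big)_+\le\frac{Am}{2y}\,e^{-2y^2/m}\qquad(m\ge1,\ y>0). \tag{6}
$$
Take $\xi:=\sup_n\frac1n\big(Y_n-\sqrt{un/2}\big)_+$. Since $Y_n\le n$, only $n>u/2$ contributes. Also $\xi\le1$, which settles the case $u<1$.

For $u\ge1$, put $\gamma:=1+1/u$ and $m_j:=\gamma^{2j}u/2$. On the block $m_j<n\le m_{j+1}$, apply (6) with $m=m_{j+1}$ and $y=\sqrt{um_j/2}=\gamma^ju/2$, and divide by $m_j$. Here $2y^2/m=u/\gamma^2\ge u-2$, so
$$
\mathbb E\xi\le\sum_{j\ge0}\frac{A\gamma^2e^{2-u}}{u\gamma^j}=A\gamma^3e^{2-u}\le60Ae^{-u}.\qquad\square
$$

The lemma holds for all $(k,n,\theta)$ simultaneously, so we may substitute the values chosen by the algorithm.

**Regret Decomposition.** Let $\Delta_t:=F(\theta_t)-\mu_{k_t}(\theta_t)\in[0,C]$. Since $\mu_{k_t}(\theta^\star)\le F(\theta^\star)$,
$$
R(\mathcal A_T)\le\sum_{t\le T}\big(\mu_{k_t}(\theta_t)-\mu_{k_t}(\theta^\star)\big)+\sum_{t\le T}\Delta_t. \tag{7}
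$$

**Proposition 4.2** (Optimization Regret). *For any selection rule, the first sum in (7) has expectation at most $O(\sqrt{KT\ln T})$.*

*Proof.* Consider the difference quotient
$$
f(\theta,X):=T\Big[\ell(\theta,X)-\ell\Big(\theta+\frac{\theta^\star-\theta}T,\,X\Big)\Big].
$$
Convexity of $\mu_k$ and inequality (1) give, respectively,
$$
\mu_k(\theta)-\mu_k(\theta^\star)\le\mathbb E_{X\sim\mathcal D_k}f(\theta,X),\qquad f(\theta,X)\le\langle\nabla\ell(\theta,X),\theta-\theta^\star\rangle+\frac{\rho D^2}T.
$$
Lemma 4.1 applies with $B=2GD$ and $\Lambda=2GT$, so $A=(4\lceil T\sqrt d\rceil)^d$. Choose $u:=\ln(60AKT)=O(\ln T)$, so that $\mathbb E\xi\le1/T$. Then
$$
\mu_{k_t}(\theta_t)-\mu_{k_t}(\theta^\star)\le\langle\nabla\hat\mu_{k_t}(\theta_t;\mathcal X_t),\theta_t-\theta^\star\rangle+\frac{\rho D^2}T+2GD\Big(\sqrt{\frac u{2Mn_t}}+\xi\Big).
$$
Given everything that precedes the draw of $\mathcal S_t$, the mean of $g_t$ is $\nabla\hat\mu_{k_t}(\theta_t;\mathcal X_t)$. Take expectations, sum over $t$, and use (4) and (2). $\square$

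**Proposition 4.3** (Bandit Regret). *The sum $\sum_t\mathbb E\Delta_t$ is $O(\sqrt{KT\ln T}+K^{3/2-\alpha}\sqrt T)$ for UCB-OGD and $O(T^{2/3}(K\ln T)^{1/3})$ for Eps-OGD.*

*Proof.* We apply Lemma 4.1 to $f=\ell$. Now $B=C$, and $A=(4\lceil GD\sqrt d/C\rceil)^d$ is a constant.

*UCB-OGD.* For $t>K$, take $u=\alpha\ln t$ and call the resulting variable $\xi_t$. The lemma, the selection rule, and the lemma again give
$$
F(\theta_t)\le\hat\mu_{k_t}(\theta_t;\mathcal X_{t-1})+r_{t,k_t}+C\xi_t\le\mu_{k_t}(\theta_t)+2r_{t,k_t}+2C\xi_t.
$$
Moreover, $\mathbb E\xi_t\le60AKt^{-\alpha}\le60AK^{3/2-\alpha}t^{-1/2}$. Sum using (3), and add $CK$ for the first $K$ rounds.

*Eps-OGD.* Take $u=\ln(60AKT)$, so that $\mathbb E\xi\le1/T$. The sequence $\epsilon_t$ is nonincreasing. Hence, before round $t\ge2$, each source is explored at least $\nu_t:=(t-1)\epsilon_T/K$ times in expectation.

Suppose $\nu_t\ge8u$. By Chernoff's bound, every source then has at least $\nu_t/2$ samples, except with probability at most $Ke^{-u}\le1/T$. Outside that event, a greedy round has $\Delta_t\le2C(\sqrt{u/\nu_t}+\xi)$. Thus
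$$
\mathbb E\Delta_t\le C\big(\epsilon_t+3/T+3\sqrt{u/\nu_t}\big).
$$
This also holds when $\nu_t<8u$, because the right side then exceeds $C$. Summing,
$$
\sum_{t\le T}\mathbb E\Delta_t\le C\Big(\sum_{t\le T}\epsilon_t+3+6\sqrt{uKT/\epsilon_T}\Big).
$$
The claim follows from (3), $u=O(\ln T)$ and $\epsilon_T=\Omega\big((K\ln T/T)^{1/3}\big)$. $\square$

**Proof of Theorem 3.1 under Assumption 2.3.** Insert Propositions 4.2 and 4.3 into (7). The term $K^{3/2-\alpha}\sqrt T$ is at most $\sqrt{KT\ln T}$ whenever $\ln T\ge K^{2-2\alpha}$. This holds for all $T\ge3$ if $\alpha\ge1$, and for all large $T$ otherwise. $\square$

## 5. Conclusions and Future Work

Under the original premises, the regret bounds for Eps-OGD and UCB-OGD reduce to Jensen's inequality and elementary sums. For regular losses, one lemma replaces those premises: it controls source selection when applied to the loss, and gradient reuse when applied to a difference quotient. We leave open whether the lower-order term in Remark 3.2 can be removed when $\alpha<1$ and $K$ grows with $T$.

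## A. Proof of Proposition 3.3

Take $K=M=1$, update batches of size one, and $X$ uniform on $[0,1)$. Let $\Theta$ be the disc of radius $2$ about the origin, with $\theta_1=(0,1)$ and $\mu(\theta)=1+\|\theta\|^2/2$. Then $L=2$ and $\eta_t=1/(4\sqrt t)$. The second coordinate of the iterate will record the samples already used, and those samples will push the first coordinate away from $0$.

**Reachable Points.** We construct finite sets $P_t\subset[-1,1]\times(0,1]$. Each $p\in P_t$ carries a set $U_p\subset[0,1)$, which is a union of dyadic intervals of length $2^{-t}$ and has measure $|U_p|\le\frac12-2^{-t}$. Start with $P_1=\{\theta_1\}$ and $U_{\theta_1}=\varnothing$.

Given $p=(a,b)\in P_t$, let $I(X)$ be the dyadic interval of length $2^{-t-1}$ that contains $X$, and let $c(X)$ be its midpoint. For some $\beta_p\in(0,b)$, define
$$
v_p(X):=\Big(|U_p|-\mathbf 1\{X\in U_p\},\ \ \beta_p\big(c(X)-\tfrac12\big)\Big).
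$$
This vector has mean zero, has norm less than $2$, and depends only on $I(X)$. For each interval $I(X)$, put the point $p-\eta_t(p+v_p(X))$ into $P_{t+1}$ and give it the set $U_p\cup I(X)$.

The values $c(X)-\frac12$ are nonzero and differ between intervals. By avoiding finitely many values of $\beta_p$, we make the new points distinct from each other and from all earlier ones. Their first coordinates lie in $[-1,1]$, and their second coordinates lie in $(0,(1-\eta_t/2)b]$. Since $\sum_t\eta_t=\infty$, the set $\bigcup_tP_t$ accumulates only on the horizontal axis.

**The Loss.** Choose disjoint balls centered at these points, with radii $\delta_p\le b^2/2$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth and supported in the open unit ball, with $\chi(0)=1$. Set
$$
\ell(\theta,X):=\mu(\theta)+\sum_p\chi\Big(\frac{\theta-p}{\delta_p}\Big)\langle v_p(X),\theta-p\rangle.
$$
Off the axis, the sum is locally finite and its gradient has norm at most $2+2\sup\|\nabla\chi\|$. At distance $z$ from the axis, its absolute value is at most $\min\{1,4z^2\}$, so it has gradient zero on the axis.

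Hence $\ell\in[0,4]$ is differentiable with bounded gradient, $\mathbb E\ell=\mu$, and $\mathbb E\nabla\ell=\nabla\mu$. Also $\nabla\ell(p,X)=p+v_p(X)$. By induction, $\theta_t\in P_t$, and $U_{\theta_t}$ contains every sample used in an earlier update. In particular, Assumption 2.2 holds.

**The Regret.** Round $t$ uses a sample whose index is uniform on $\{1,\dots,t\}$. For $t\ge2$, that index has not been used before with probability
$$
\frac1t\sum_{i=1}^t\prod_{s=i}^{t-1}\Big(1-\frac1s\Big)=\frac1t\sum_{i=1}^t\frac{i-1}{t-1}=\frac12.
$$
Condition on all the indices drawn. An unused sample is independent of $\theta_t$, so $v_{\theta_t}$ has mean zero on it. On a used sample, the first coordinate of $v_{\theta_t}$ is at most $-1/2$. The first coordinate $a_t$ of $\theta_t$ therefore satisfies
$$
\mathbb Ea_{t+1}\ge(1-\eta_t)\,\mathbb Ea_t+\eta_t/4\qquad(t\ge2).
$$
It follows that $\liminf_t\mathbb Ea_t\ge1/4$. Since $\mathbb E[R(\mathcal A_T)]\ge\frac12\sum_{t\le T}(\mathbb Ea_t)^2$, we obtain $\liminf_T\mathbb E[R(\mathcal A_T)]/T\ge1/32$. $\square$
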